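# Who Can Overtake the Winner? A Short Proof of the Consensus Classification for Majority Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In majority dynamics, a group discusses pairs of alternatives in turn, and agents who cannot compare the current pair side with the majority. Botan, Rey and Terzopoulou (2022) determined, for seven notions of consensus, whether this process preserves consensus and whether a chair can control it through the order of discussion. We give a short, self-contained proof of their classification, for every number $m\ge3$ of alternatives, on both partial orders and strict weak orderings. It rests on one lemma about the first time an alternative overtakes the consensus, and on five three-alternative profiles. We also show that their side result on three alternatives, that some Condorcet winner always remains, holds for an odd number of agents but can fail for an even number.

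## 1 Introduction

An agent who borrows one comparison from her peers may be forced by transitivity to accept others, on which nobody has voted. This can cost a group its consensus.

**Example 1.** Four colleagues must hold a meeting in Athens ($a$), Bergen ($b$) or Cork ($c$). Two rank $a\succ b\succ c$, and one ranks $b\succ a\succ c$. The fourth knows nothing about Bergen and holds only $c\succ a$. Athens is the Condorcet winner: it beats Bergen 2:1 and Cork 3:1. △

Botan, Rey and Terzopoulou (2022), henceforth BRT, introduced *majority dynamics* (MD) to study such groups.

**Example 1 (continued).** The discussion opens with Bergen against Cork, and Bergen wins 3:0. The fourth colleague adopts $b\succ c$, and thereby $b\succ a$. All preferences are now complete. Athens ties with Bergen and still beats Cork, so no Condorcet winner is left. △

Bergen overtook Athens because an agent who ranked Cork above Athens could compare Bergen with neither. The first overtaking of a Condorcet winner always has this form. It cannot occur if preferences come in tiers, or if the winner is discussed first.

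The main result of BRT is the classification summarised in their Table 2, which is Theorem 1 below. We simplify its proof in three ways.

1. The observation above, proved once as Lemma 1, yields both preservation results for strict weak orderings and both non-trivial results on positive control. BRT argue the former two separately and leave the latter two as a claim in a proof sketch.
2. One short argument yields both results on negative control.
3. Five profiles with 16 agents in total replace seven profiles with 27. Two need a single vote, and Lemma 1 gives the outcome of the other three for all orders at once. No set of four counterexample profiles suffices.

The only earlier proof we know is that of BRT, and several ingredients are theirs.¹ The invariant in Lemma 1 appears, for Condorcet winners and strict weak orderings, in the proof of their Proposition 8. They propose discussing the winner first in their Proposition 10, and opening with a rival in their Proposition 12. Our Proposition 2 is their Proposition 4, and padding with dummy alternatives is also their device. None of their results is assumed here.

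The consensus notions extend those used for complete preferences by Elkind et al. (2015). Order dependence in sequential majority decisions is studied by List (2004) and Nehring et al. (2014), where the process builds one collective view instead of completing each agent's own.

Section 2 gives the model and the theorem, and Sections 3 and 4 prove it. Section 5, on which the theorem does not depend, revisits the side results of BRT. Section 6 concludes.

¹ *Result numbers refer to arXiv:2205.00881.*

## 2 The Model

The definitions in this section are those of BRT.

### 2.1 Preliminaries

There are $n\ge1$ agents and $m\ge3$ alternatives. A *profile* $P$ gives each agent $i$ a strict partial order $\succ_i$. We write $xy$ for the comparison "$x$ above $y$", and $x\succeq y$ for "$x\succ y$ or $x=y$". An agent is *undecided* on two distinct alternatives if she ranks neither above the other. The *support* $N_{xy}$ is the number of agents who hold $xy$.

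A *strict weak ordering* splits the alternatives into linearly ordered tiers, the agent being undecided exactly within tiers. For instance, $\{a,b\}\succ c$ has two tiers.

An alternative is *undominated* for an agent if she ranks nothing above it, and *dominant* if she ranks it above all others. Let $\mathrm{ud}(x)$ and $\mathrm{dom}(x)$ count the agents for whom $x$ is undominated and dominant, respectively. The seven consensus notions ask the following of $x$.

- ▶ **CW** (Condorcet winner): $N_{xy}>N_{yx}$ for all $y\ne x$.
- ▶ **UnanUD**, **MajUD**, **PlurUD**: respectively, $\mathrm{ud}(x)=n$; $\mathrm{ud}(x)>n/2$; $\mathrm{ud}(x)$ is positive and maximal.
- ▶ **UnanDom**, **MajDom**, **PlurDom**: the same with $\mathrm{dom}$ in place of $\mathrm{ud}$.

If exactly one alternative meets notion $C$, it is the *consensus* $C(P)$. Otherwise $C(P)=\bot$.

### 2.2 Majority Dynamics

An *order* $\sigma$ lists every pair of alternatives once, as either $xy$ or $yx$. When $xy$ comes up, $x$ *wins the vote* if $N_{xy}\ge N_{yx}$ in the current profile, and $y$ wins otherwise.² Every agent undecided on the pair *adopts* the comparison with the winner above the loser, and takes the transitive closure. The final profile is $\mathrm{MD}_\sigma(P)$.

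Three facts are immediate from this definition.

- **(F1)** No comparison is ever withdrawn, and nobody is undecided on a pair that has been discussed. Final preferences are thus linear orders.
- **(F2)** An agent who adopts $xy$ gains only comparisons $uv$ for which she already had $u\succeq x$ and $y\succeq v$.
- **(F3)** If $x$ wins the vote against $y$, then $N_{xy}\ge N_{yx}$ in the final profile.

Counterexamples extend to larger $m$ by *padding*: append the same chain of new alternatives to the bottom of every preference. Nobody is undecided on a pair involving a new alternative, so the dynamics runs as before. No value of any $C$ changes, and strict weak orderings remain such.

² *The displayed rule in BRT writes the supports with the initial profile, whereas their proofs use the current one. Our proof of Theorem 1 is valid under either reading, since it uses (F3) only for the opening vote. Section 5 uses the current profile.*

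### 2.3 Effects on Consensus

**Definition 1.** MD *preserves $C$ identity* if $C(P)=w\neq\bot$ implies $C(\mathrm{MD}_\sigma(P))=w$ for every $\sigma$. It enables *positive $C$ identity control* if the same holds with "some $\sigma$" in place of "every $\sigma$". The *existence* versions require only $C(\mathrm{MD}_\sigma(P))\ne\bot$.

**Definition 2.** MD enables *negative $C$ control* if, whenever $C(P)=\bot$, either some order yields $\bot$ or two orders yield different consensus alternatives. Equivalently, if every order yields the same consensus alternative, then $C(P)\ne\bot$.

**Theorem 1 (BRT).** *Fix $m\ge3$ and let the number of agents be arbitrary. Table 1 is correct, with the first two columns read for either existence or identity. For initial profiles of strict weak orderings, only the two entries with parentheses change.*

| | Preservation | Positive control | Negative control |
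|---|:-:|:-:|:-:|
| CW, UnanUD | ✗ (✓) | ✓ | ✓ |
| UnanDom, MajDom | ✓ | ✓ | ✗ |
| MajUD, PlurUD, PlurDom | ✗ | ✗ | ✗ |

*Table 1: The classification.*³

In the first two columns it suffices to prove each ✓ for identity and each ✗ for existence.

³ *BRT's table shows ✓ for positive MajUD control. This is a misprint, as their Proposition 11 proves ✗.*

## 3 Preserving Consensus

We begin with the two failures that require preferences without tiers.

**Proposition 1.** *MD preserves neither CW existence nor UnanUD existence.*

*Proof.* Example 1 covers CW. For UnanUD, let one agent hold only $b\succ c$ and another only $c\succ b$. The consensus is $a$. If the order opens with $ba$, the tie goes to $b$ and both agents adopt $ba$. From then on, every alternative is dominated for some agent. ∎

**Proposition 2.** *MD preserves UnanDom identity and MajDom identity.*

*Proof.* By (F1), an alternative that is dominant for an agent stays so. Two alternatives cannot both be dominant for a majority. ∎

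The next lemma is the core of the proof. Call an order *$w$-first* if it begins with all the pairs $wx$, $x\neq w$, written in this direction.

**Lemma 1.** *Suppose that one of the following holds:*

- *(a) $P$ consists of strict weak orderings and $w$ is its Condorcet winner;*
- *(b) $\sigma$ is $w$-first, and $N_{wx}\ge N_{xw}$ in $P$ for all $x\neq w$.*

*Then no agent ever gains a comparison $zw$.*

*Proof.* Otherwise, take the first step at which some agent gains some $zw$, say by adopting $xy$. Let $\succ$ be her preference just before this step. By (F2), $z\succeq x$ and $y\succeq w$.

So far no support against $w$ has risen and no support for $w$ has fallen. Thus $w$ cannot lose the present vote; under (b), a tie would go to $w$. Hence $y\ne w$, so $y\succ w$. By the choice of the step, she held $yw$ from the start.

We cannot have $x\succ w$, since then $z\succ w$ would hold already. We cannot have $w\succeq x$, since then $y\succ x$, although she is undecided on $\{x,y\}$. So $x\ne w$, and she is undecided on both $\{x,y\}$ and $\{x,w\}$. By (F1), she was so from the start.

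Under (a), this puts $x$, $y$ and $w$ in one tier of her initial preference, contradicting $yw$. Under (b), the present pair avoids $w$, so $\{x,w\}$ has already been discussed, contradicting (F1). ∎

Under either hypothesis, then, each agent ends up ranking $w$ above everything that she did not initially rank above $w$. In particular:

> (∗) If $w$ is the CW or the UnanUD consensus of $P$, it is also that of the final profile.

Indeed, no support against $w$ rises, and an alternative that stays undominated for everyone ends as everyone's unique top choice.

**Restricted Preference Domains.** Hypothesis (a) gives the two entries in parentheses.

**Proposition 3.** *On strict weak orderings, MD preserves CW identity and UnanUD identity.*

*Proof.* By (∗), it suffices to check that a UnanUD consensus $w$ is a Condorcet winner. It lies in every top tier, while each $x\ne w$ misses some top tier. Hence $N_{wx}>0=N_{xw}$. ∎

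## 4 Controlling Consensus

Hypothesis (b) tells the chair how to protect a consensus.

**Proposition 4.** *MD enables positive identity control for CW and UnanUD.*

*Proof.* For either notion, the consensus $w$ satisfies $N_{wx}\ge N_{xw}$ for all $x\neq w$. Take a $w$-first order and apply (∗). ∎

Conversely, an alternative that is the consensus under every order was the consensus already.

**Proposition 5.** *MD enables negative control for CW and UnanUD.*

*Proof.* Let $C$ be either notion, and suppose that every order yields the consensus $w$. Then $w$ is the Condorcet winner of every final profile. If $N_{xw}\ge N_{wx}$ in $P$ for some $x\neq w$, an order opening with $xw$ would contradict this by (F3). So $w$ is the Condorcet winner of $P$, which settles CW.

For UnanUD, (F1) shows that $w$ is undominated for everyone in $P$. No other $x$ is, because $N_{wx}>0$. Thus $C(P)=w$. ∎

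All remaining entries are negative, and Lemma 1 handles them too.

**Proposition 6.** *Even on strict weak orderings, MD does not enable*

- *(i) negative control for UnanDom, MajDom, PlurDom, MajUD or PlurUD;*
- *(ii) positive existence control for PlurDom, MajUD or PlurUD.*

*Proof.* Consider the following profiles.⁴

- $Q_1$: one agent $\{a,b\}\succ c$, and one agent $\{a,c\}\succ b$.
- $Q_2$: two agents $\{a,b\}\succ c$, and one agent $c\succ a\succ b$.
- $Q_3$: the agents of $Q_2$, one more agent $c\succ a\succ b$, and one agent $b\succ a\succ c$.

In each, $a$ is the Condorcet winner and every missing comparison involves $a$. By Lemma 1(a), every order resolves all of them in favour of $a$. This gives the following counts, with triples listed for $(a,b,c)$.

| | $N_{ab}:N_{ba}$ | $N_{ac}:N_{ca}$ | initial ud | initial dom | final ud = dom |
|---|:-:|:-:|:-:|:-:|:-:|
| $Q_1$ | 1:0 | 1:0 | (2,1,1) | (0,0,0) | (2,0,0) |
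| $Q_2$ | 1:0 | 2:1 | (2,2,1) | (0,0,1) | (2,0,1) |
| $Q_3$ | 2:1 | 3:2 | (2,3,2) | (0,1,2) | (2,1,2) |

For (i), $Q_1$ has no UnanDom, MajDom or PlurDom consensus, and $Q_2$ has no MajUD or PlurUD consensus. Yet in each case every order makes $a$ the consensus.

For (ii), $Q_3$ has PlurDom consensus $c$, and MajUD and PlurUD consensus $b$. No order leaves a consensus of any of these kinds. ∎

⁴ *Up to renaming, $Q_1$ is a profile from BRT's Proposition 13 with one agent removed, and $Q_3$ is a profile from their Proposition 11 with one comparison reversed.*

*Proof of Theorem 1.* Preservation implies positive control. So the first row of Table 1 is given by Propositions 1, 3, 4 and 5, the second by Propositions 2 and 6(i), and the third by Proposition 6. Padding extends the counterexamples to every $m\ge3$. ∎

**Remark.** Five counterexample profiles are needed. By Proposition 3, witnesses for Proposition 1 cannot consist of strict weak orderings. Nor can one profile serve for both its notions. The two consensus alternatives would be the same $w$, and the proof of Lemma 1 shows that a first overtaking of a Condorcet winner requires an initial comparison $yw$.

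On strict weak orderings, we need witnesses against positive PlurUD existence control, negative PlurUD control and negative UnanDom control. The first has a PlurUD consensus initially and never at the end. The second has one always at the end but not initially. The third has one at both times, because the proof of Proposition 5 gives it an initial UnanUD consensus. These three profiles are therefore distinct.

## 5 Quality of Consensus

BRT's Proposition 1 states that MD preserves CW existence when $m=3$. Example 1 refutes this, since a pair can end in a tie with no undecided agent left to break it. The statement holds for odd electorates.

**Proposition 7.** *For $m=3$ and odd $n$, MD preserves CW existence. For every $m\ge4$, this fails with $n=5$.*

*Proof.* Let $m=3$, let $n$ be odd, and let $w$ be the initial Condorcet winner. If the final profile has none, its majority relation is a strict cycle $wy$, $yx$, $xw$. By (F3), these are the outcomes of the three votes. By (F2), adopting $wy$ or $yx$ cannot give an agent $xw$ unless she holds it already. So $N_{xw}$ has not risen when $\{x,w\}$ is discussed, and $w$ wins that vote, a contradiction.

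For $m=4$, take two agents with $a\succ d\succ b\succ c$, one with $d\succ b\succ a\succ c$, and two who hold only $c\succ a\succ d$ and $b\succ d$. The Condorcet winner is $a$. An opening vote on $bc$ completes the last two preferences to $b\succ c\succ a\succ d$. Now $b$ beats $a$, $d$ beats $b$, and $a$ beats $c$ and $d$, so there is no Condorcet winner. Pad for larger $m$. ∎

A *Condorcet loser* strictly loses every pairwise comparison. An alternative is *plurality dominated* if it is ranked below all others by more agents than any other alternative is. BRT show that the former can become the Condorcet winner when $m\ge5$, and that the latter can become the PlurDom consensus when $m\ge8$. One profile does both from $m=3$ onwards.

**Proposition 8.** *For every $m\ge3$, there are a seven-agent profile with a Condorcet winner, and an order, under which a plurality dominated Condorcet loser becomes the CW, MajDom and PlurDom consensus.*

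*Proof.* The alternatives are $a$, $\ell$ and $b_1,\dots,b_{m-2}$. Every agent holds the chain $B=(b_1\succ\dots\succ b_{m-2})$. Beyond that, they hold only the following:

- two agents hold $\ell\succ a$;
- two agents hold $B\succ a$;
- two agents hold $a\succ B$ and $a\succ\ell$;
- one agent holds $a\succ B\succ\ell$.

Here $a$ beats every other alternative 3:2, and each $b_j$ beats $\ell$ 1:0. Only the last agent ranks some alternative below all others, and that alternative is $\ell$.

Open with $ab_1$. Then $a$ wins 3:2, and the first two agents reach $\ell\succ a\succ B$. Continue with $\ell b_1$. Then $\ell$ wins 2:1, and the next two reach $\ell\succ B\succ a$. Now $\ell$ is dominant for four of the seven agents, and by (F1) it stays so. ∎

In particular, CW identity can fail for $m=3$ even with odd $n$. By contrast, an alternative that a majority ranks below all others stays there by (F1), so it never becomes the MajDom or UnanDom consensus. This is BRT's Proposition 7.

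## 6 Conclusion

The first time an alternative overtakes a Condorcet winner, it passes through a third alternative that the agent already preferred to the winner. Tiers exclude this, and so does discussing the winner first. That observation, one argument about the opening vote and five small profiles establish the whole classification. We have not addressed BRT's experiments, or their question about the complexity of finding a suitable order for a given profile.
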